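\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\EL}{\mathcal{L}}
\newcommand{\hEL}{\widehat{\mathcal{L}}}
\newcommand{\tEL}{\widetilde{\mathcal{L}}}
\newcommand{\Lp}{\mathcal{L}_{\mathrm{pca}}}
\newcommand{\Ls}{\mathcal{L}_{\mathrm{sdp}}}
\newcommand{\ix}{x^{(i)}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\kl}{kl}

\title{Lower bounds with a worst-case guarantee for the ELBO\\ of the Bernoulli Variational Autoencoder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sicks, Korn and Schwaar bound the ELBO of a Bernoulli variational autoencoder (VAE) from below by a probabilistic PCA objective. The maximum of their bound can miss the optimal ELBO by an amount proportional to the data dimension $d$. We give a closed-form bound that is always at least as large, and whose error on noisy low-rank data is only polylogarithmic. A second bound is computed by convex programming. For every set of $N$ binary observations and every latent dimension $\kappa$, it determines the best possible gain over the collapsed model up to a factor $O(\kappa\log N\log d)$ and an additive term $\kappa$. No restriction on the weights is needed. Examples show that means and covariances alone cannot give such a guarantee.
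\end{abstract}

\section{Introduction}

The VAE of Kingma and Welling \cite{KW} is trained by maximizing the evidence lower bound (ELBO). For Gaussian observations and an affine decoder, the optimum is that of probabilistic PCA (pPCA) \cite{TB,Lucas}. For binary observations no such formula is available.

Sicks, Korn and Schwaar \cite{SKS20} show that a pPCA objective is still a lower bound in the binary case. They use its maximizer to initialize the net and its maximum to monitor training. Both uses raise the question of how much better a VAE can be than the bound. Their result does not answer it, and their bound can lie far below the ELBO of a VAE that ignores its latent variable.

We strengthen their result in three respects.
\begin{enumerate}
\item We give a larger bound that still needs only one eigendecomposition. On noisy low-rank data with $N=d$ and fixed $\kappa$, the error drops from order $d$ to $O(\log d)$.
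\item We prove a converse. The same eigenvalues bound the optimal ELBO, and even the optimal log-likelihood, from above. For balanced data this upper bound is sharp up to an absolute constant, for every $\kappa$.
\item We give a polynomial-time lower bound with an $O(\kappa\log N\log d)$ guarantee on all data sets, however sparse.
\end{enumerate}

The closest later work is \cite{SKS21}, which extends the bound of \cite{SKS20} to exponential dispersion families. In the Bernoulli case it returns the same bound, with a remainder estimate of fourth order in the logits. That estimate grows with the weights and does not control the optimum. We know of no earlier efficiently computable bound with a worst-case approximation guarantee for this model.

Section \ref{sec:back} reviews earlier work and fixes notation. Section \ref{sec:theory} contains the main result. Section \ref{sec:ex} studies favourable and unfavourable data, and section \ref{sec:concl} lists what remains open. The proofs are in the supplementary material.

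\section{Background and related work}\label{sec:back}

\subsection{Related work: Bounds for the logistic likelihood}

Jaakkola and Jordan \cite{JJ} obtain quadratic minorants from the concavity of $t\mapsto\log\cosh(\sqrt t/2)$. We use their inequality in the form
\begin{equation}\label{eq:JJ}
\E\log\cosh(u/2)\le\log\cosh\big(\sqrt{\E u^2}/2\big).
\end{equation}
Tipping \cite{Tip} applies it to the model considered here. Sharper pointwise bounds are given in \cite{MKM,KEF,Anc}. For an unknown decoder these bounds lead to non-convex problems, which are solved locally. Our first bound is an explicit choice of parameters in \eqref{eq:JJ}, so it does not exceed the global maximum of Tipping's objective. What it adds is a closed form and a comparison with the true optimum. Rescaling coordinates before a PCA also appears, with different weights and for covariance estimation, in \cite{LDS}.

\subsection{Related work: Logistic PCA and sign-rank}

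Logistic PCA \cite{CDS} fits a low-rank matrix of logits. Convex relaxations have statistical guarantees when the data come from the model and the logits are bounded \cite{DPBW,CZ}. Our second bound uses a max-norm constraint, as \cite{CZ} does, and Krivine's rounding in the form of Alon and Naor \cite{AN}.

Our converse is modelled on Forster's theorem \cite{For} and its refinement by Forster and Simon \cite{FS}. They show that a matrix of signs has large singular values if a low-rank matrix reproduces all of its signs. We need a version for fits that are only slightly better than chance. To get it, we replace Forster's normalization by a family of robust scatter normalizations \cite{Mar,KT}, one for each level of fit.

\subsection{Comparison of logistic PCA, the Bernoulli VAE and the pPCA bound}

Let $x^{(1)},\dots,x^{(N)}\in\{0,1\}^d$ and $1\le\kappa\le d$. Under the decoder $P_{W,b}(x|z)$, the coordinates are independent Bernoulli variables with logits $Wz+b$, where $W\in\R^{d\times\kappa}$ and $b\in\R^d$. An encoder $q$ assigns a Gaussian $\Nor(\mu(x),\Sigma(x))$ on $\R^\kappa$ to each $x$. The average ELBO is
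\[
\EL(q,W,b)=\frac1N\sum_{i=1}^N\Big(\E_{q(\cdot|\ix)}\log P_{W,b}(\ix|Z)-D_{KL}\big(q(\cdot|\ix)\,\|\,\Nor(0,I)\big)\Big).
\]
Let $\EL^*$ be its supremum over all $q,W,b$. The optimum of logistic PCA is
\[
\ell^*=\sup_{W,b,z_1,\dots,z_N}\frac1N\sum_{i=1}^N\log P_{W,b}(\ix|z_i).
\]
The ELBO is at most the log-likelihood, which is at most $\ell^*$ under any prior. In particular $\EL^*\le\ell^*$. The value $\ell^*$ also bounds the log-likelihood of any deep decoder whose last hidden layer has width $\kappa$.

Let $p$ and $K$ be the sample mean and sample covariance, both normalized by $N$. Put
\[
h(t)=-t\log t-(1-t)\log(1-t),\qquad H=\sum_{j=1}^dh(p_j).
\]
The best ELBO with $W=0$ is $-H$. We call $\EL+H$ the \emph{gain}, since it measures what the latent variable contributes.

Proposition 1 of \cite{SKS20} states that, with $C=4I+WW^T$,
\[
\sup_q\EL(q,W,b)\ge\hEL(W,b):=\frac d2-\frac12\log|C|-\frac1{2N}\sum_{i=1}^N\big\|C^{-1/2}(4\ix-2\one-b)\big\|^2 .
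\]
Let $\gamma(\lambda)=\frac12(\lambda-1-\log\lambda)$ for $\lambda\ge1$ and $\gamma(\lambda)=0$ otherwise. Write $\lambda_k(\cdot)$ for the $k$-th largest eigenvalue. Inserting the maximizers found in \cite{SKS20} gives
\begin{equation}\label{eq:old}
\hEL^*:=\max_{W,b}\hEL(W,b)=-d\log2+2\sum_{j=1}^d(p_j-\tfrac12)^2+\sum_{k=1}^\kappa\gamma(\lambda_k(4K)).
\end{equation}
Since $\gamma(\lambda)\le\lambda/2$, this never exceeds $-d(\log2-\frac12)$, however simple the data are. For uncorrelated coordinates with a common mean other than $\frac12$, the gain $\hEL^*+H$ is negative and proportional to $d$.

\section{Theoretical results}\label{sec:theory}

\subsection{Assumptions and lower bounds}

We assume only that no coordinate is constant. Constant coordinates can be deleted without changing $\EL^*$, $\ell^*$ or $H$. Put
\[
v_j=p_j(1-p_j),\qquad v=\min_jv_j\ge\frac1{2N}.
\]

\paragraph{The closed-form bound.}
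Let $\omega(t)=(t-\frac12)/\logit(t)$, with $\omega(\frac12)=\frac14$, and set
\[
\omega_j=\omega(p_j),\qquad\Omega=\diag(\omega_1,\dots,\omega_d),\qquad M=\Omega^{-1/2}K\Omega^{-1/2}.
\]
Write $\lambda_k=\lambda_k(M)$, with $\lambda_k=0$ for $k>d$, and $\Lambda=\lambda_1+\dots+\lambda_\kappa$. Let $U\in\R^{d\times\kappa}$ contain orthonormal eigenvectors for $\lambda_1,\dots,\lambda_\kappa$, and let $D=\diag(\max(\lambda_k,1))_{k\le\kappa}$. Let $a_j^T$ be the $j$-th row of $\Omega^{1/2}U(D-I)^{1/2}$. Define
\begin{equation}\label{eq:pca}
\rho_j=\sqrt{(p_j-\tfrac12)^2+\|a_j\|^2},\qquad
\Lp=-\sum_{j=1}^dh(\tfrac12+\rho_j)-\frac12\log|D|.
\end{equation}
The proof will show that $\rho_j<\frac12$. The first term of $\Lp$ is the entropy of the bits left unexplained by the principal components. The second is the cost of encoding those components.

\paragraph{The convex bound.}
For $0<\delta<1$, let $\Gamma_\delta\ge0$ be the maximum of
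\begin{equation}\label{eq:sdp}
\frac1{2N}\sum_{i,j}\Big((\ix_j-p_j)\langle\alpha_i,\beta_j\rangle-v_j\langle\alpha_i,\beta_j\rangle^2\Big)-\frac{3\delta}\kappa\sum_jv_j\|\beta_j\|^2
\end{equation}
over vectors $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_d$ in the unit ball of $\R^{N+d}$ with $\frac1N\sum_i\|\alpha_i\|^2\le\delta$. Define
\[
\Ls=-H-\frac\kappa2+\max\big\{\Gamma_{2^{-k}}:\ 1\le k\le\lceil\log_2(3d)\rceil\big\}.
\]
In terms of the Gram matrix, \eqref{eq:sdp} is a concave quadratic function with linear and semidefinite constraints. The feasible set is bounded and contains a ball of radius $\delta/2$ around $\frac\delta2I$. Hence $\Ls$ can be computed to any fixed additive accuracy in polynomial time.

To state the upper bound, put
\[
\Phi(a)=\int_0^1\min(H,a/s)\,ds=\begin{cases}a\log(eH/a),&0<a\le H,\\ H,&a>H.\end{cases}
\]

\begin{prop}\label{prop:main}
For every data set without constant coordinates and every $1\le\kappa\le d$, the following hold.
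\begin{enumerate}
\item[(i)] The closed-form bound satisfies
\[
\hEL^*+\frac23\sum_{j=1}^d\rho_j^4\le\Lp\le\EL^*
\qquad\text{and}\qquad
\Lp+H\ge\sum_{k=1}^\kappa\gamma(\lambda_k).
\]
\item[(ii)] Conversely,
\[
\ell^*+H\le\Phi\Big(\frac{3(\kappa+4)\Lambda}v\Big)\le\frac{60\,\kappa\log(ed)}v\,(\Lp+H+\kappa).
\]
\item[(iii)] The convex bound satisfies $\Ls\le\EL^*$ and
\[
\ell^*+H\le4000\,\kappa\log(1/v)\log(ed)\,(\Ls+H+\kappa).
\]
\end{enumerate}
\end{prop}

Taking the larger bound and using $1/v\le2N$ gives a statement that does not depend on the means.

\begin{corollary}\label{cor:main}
Let $\tEL=\max(\Lp,\Ls)$. For all $W$ and $b$,
\[
\hEL(W,b)\le\tEL\le\EL^*\le\ell^*\le-H+4000\,\kappa\log(2N)\log(ed)\,(\tEL+H+\kappa).
\]
\end{corollary}

The improvement in (i) is strict unless $p=\frac12\one$ and $K=\frac14I$. Indeed, if all $\rho_j$ vanish, then $p=\frac12\one$, $\lambda_1\le1$ and $\tr M=d$.

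The inequality \eqref{eq:JJ} also improves $\hEL$ at each fixed decoder. At the encoder of \cite{SKS20}, the difference $\EL-\hEL(W,b)$ is the sum of the averaged Taylor remainders $u_j^2/8-\log\cosh(u_j/2)$ of the logits $u_j$. It is therefore at least $\sum_j\big(s_j^2/8-\log\cosh(s_j/2)\big)$, where $s_j^2$ is the mean square of $u_j$.

The converse rests on one observation. For each $\delta$, the latent codes can be shrunk until they are bounded and isotropic, at a cost of order $\delta h(p_j)$ in a typical coordinate $j$. A coordinate that gains much more than this must correlate with the shrunken codes or with the amount of shrinkage. Either lower bound limits the number of such coordinates.

\subsection{Initialization of the Bernoulli VAE}

An ELBO of at least $\Lp$ is attained by
\begin{equation}\label{eq:init}
\begin{aligned}
\mu(x)&=(D-I)^{1/2}D^{-1}U^T\Omega^{-1/2}(x-p),&\Sigma&=D^{-1},\\
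W_{j\cdot}&=a_j^T/\omega(\tfrac12+\rho_j),&b_j&=(p_j-\tfrac12)/\omega(\tfrac12+\rho_j).
\end{aligned}
\end{equation}
The encoder is affine with a constant diagonal covariance, so \eqref{eq:init} fits the architecture proposed in \cite{SKS20}. For $\Ls$, section \ref{app:round} gives a randomized choice of the decoder and of the $N$ encoder means whose expected ELBO is at least $\Ls$. That encoder is in general not affine.

\subsection{Latent space size}

The initialization \eqref{eq:init} uses exactly those components $k\le\kappa$ with $\lambda_k>1$. The rule of \cite{SKS20} keeps those with $\lambda_k(4K)>1$. Since $\lambda_k\ge\lambda_k(4K)$, the rescaled matrix certifies at least as many useful components. Part (ii) limits what any choice of $\kappa$ can achieve.

\section{Examples}\label{sec:ex}

\subsection{Noisy low-rank data}

Let $X^0\in\{0,1\}^{N\times d}$ have its rows in an affine subspace of $\R^d$ of dimension at most $\kappa$. For instance, the rows may be copies of $\kappa+1$ arbitrary prototypes. Generate the data by flipping all entries independently, with probability $\eta_j$ in column $j$. Let $\hat\eta_j$ be the fraction of flipped entries in that column.

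\begin{prop}\label{prop:noise}
There is an absolute constant $c$ such that, with probability at least $1-3e^{-N}$, either some coordinate is constant or
\[
\Lp\le\EL^*\le\ell^*\le\Lp+\varepsilon
\qquad\text{and}\qquad
\Lp-\hEL^*\ge\frac23\sum_{j=1}^d(\tfrac12-\hat\eta_j)^4-\varepsilon,
\]
where $\varepsilon=c\,\kappa(1+d/N)\log(1/v)\log(2Nd)$.
\end{prop}

Take $N=d$, fix $\kappa$, and fix a common flip probability in $(0,\frac12)$. By Hoeffding's inequality, $v$ is bounded away from zero with high probability. The error of $\Lp$ is then $O(\log d)$, while that of $\hEL^*$ is of order $d$.

\subsection{Worst-case data}

\begin{prop}\label{prop:sharp}
\begin{enumerate}
\item[(i)] For all integers $\kappa,L\ge1$ there are an integer $m\ge1$ and a data set with $p=\frac12\one$ such that $\tEL+H\le7\kappa m$ and
\[
\frac{\kappa^2Lm}{32}\le\EL^*+H\le\Phi\Big(\frac{3(\kappa+4)\Lambda}v\Big)\le420\,\kappa^2Lm .
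\]
\item[(ii)] Let $t\in(0,\frac14]$ be rational and $\kappa\ge1$. For all large $d$ there are two data sets with the same size, the same mean $t\one$ and the same covariance, such that $\EL^*+H\ge dt/2$ for the first and $\EL^*+H\le4dt^2\log(1/t)$ for the second.
\end{enumerate}
\end{prop}

By (i), the factor $\kappa$ and the logarithm in $\Phi$ are needed simultaneously. By (ii), every valid lower bound that sees the data only through $p$ and $K$ can lose a factor of order $1/(v\log(1/v))$. So no bound of the kind considered in \cite{SKS20,SKS21} satisfies proposition \ref{prop:main}(iii).

\section{Conclusion and possible extensions}\label{sec:concl}

One rescaled PCA gives a lower bound that dominates the maximum of the pPCA bound, together with an upper bound for the optimal likelihood. A convex program reduces the dependence on rare coordinates from $1/v$ to $\log(1/v)$.

The worst-case constants are large, and we have not run training experiments. Proposition \ref{prop:sharp}(i) concerns our two bounds and is not a hardness result. We do not know whether another polynomial-time bound achieves a constant factor for fixed $\kappa$.

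\appendix
\section{Supplementary Material}

Unless stated otherwise, $\iota$ is uniform on $\{1,\dots,N\}$, $X=x^{(\iota)}$ and $Y=X-p$. We write $h_j=h(p_j)$ and $\xi_j=\logit p_j$, and $\kl$ denotes the divergence between two Bernoulli laws.

When bounding $\EL^*$ from below, we may let the Gaussian depend on the index $i$ rather than on $\ix$. Giving equal observations the best of their Gaussians can only increase the ELBO.

\subsection{Elementary estimates}

\begin{lemma}\label{lem:el}
For every $j$,
\[
v_j\le\omega_j\le\tfrac14,\qquad 1/\omega_j\le5\log(1/v_j),\qquad
v_j\max(1,|\xi_j|)\le h_j\le v_j\min\big(1/\omega_j,\ 2+\log(1/v_j)\big).
\]
\end{lemma}

\begin{proof}
Drop the index and assume $p\le\frac12$ by symmetry. We have $\omega=\tanh(\xi/2)/(2\xi)\le\frac14$ and $\omega/v=\sinh(\xi)/\xi\ge1$. From $s\coth s\le1+s$ for $s>0$ we get $1/\omega\le4+2|\xi|$. This is at most $5\log(1/v)$, because $|\xi|\le\log(1/v)$ and $\log(1/v)\ge\log4$.

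Next, $h\ge p\log(1/p)\ge v\max(1,|\xi|)$. From $h=-\log(1-p)+p|\xi|\le2p+p|\xi|$ we obtain $h\omega\le p/2+p(1-2p)/2=v$. Finally, $h/v=\frac{-\log p}{1-p}+\frac{-\log(1-p)}p$, and $\frac{-\log s}{1-s}\le1-\log s$ on $(0,1)$.
\end{proof}

Moving the $j$-th logit from $\xi_j$ to $\xi_j+u$ changes the log-probability of $x\in\{0,1\}$ by
\begin{equation}\label{eq:F}
F_j(x,u)=(x-p_j)u-\psi_j(u),\qquad\psi_j(u)=\log(1-p_j+p_je^u)-p_ju .
\end{equation}

\begin{lemma}\label{lem:psi}
If $u\sim\Nor(m,\sigma^2)$ with $|m|\le1$ and $0\le\sigma\le1$, then $\E\psi_j(u)\le v_j(2m^2+\sigma^2)$.
\end{lemma}

\begin{proof}
Let $\theta=1-2p_j$. By continuity we may assume $\theta\ne0$. The function $\log\psi_j''$ is concave, with value $\log v_j$ and slope $\theta$ at $0$. Thus $\psi_j''(u)\le v_je^{\theta u}$, and integrating twice gives $\psi_j(u)\le v_j(e^{\theta u}-1-\theta u)/\theta^2$.

Now $\E e^{\theta u}=e^a$ with $a=\theta m+\theta^2\sigma^2/2\le\frac32$, and $e^a\le1+a+a^2$ in this range. Therefore
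\[
\E\psi_j(u)\le v_j\big(\sigma^2/2+(m+\theta\sigma^2/2)^2\big)\le v_j(2m^2+\sigma^2).\qedhere
\]
\end{proof}

\subsection{Proof of proposition \ref{prop:main}(i)}

Given $X$, draw $Z\sim\Nor(\mu(X),\Sigma)$ as in \eqref{eq:init}. Since the columns of $U$ are orthonormal eigenvectors of $M$,
\[
\E Z=0,\qquad\E ZZ^T=(I-D^{-1})+D^{-1}=I,\qquad\E X_jZ=a_j .
\]
The average KL term is thus $\frac12(\E\|Z\|^2-\kappa+\log|D|)=\frac12\log|D|$.

The variables $1,Z_1,\dots,Z_\kappa$ are orthonormal, so Bessel's inequality for $X_j-\frac12$ gives $\rho_j\le\frac12$. Equality would make $X_j$ an affine function of $Z$. This is impossible, because $Z$ has a density and $X_j$ takes exactly two values.

Let $u_j=W_{j\cdot}Z+b_j$ and $s_j=\logit(\frac12+\rho_j)=\rho_j/\omega(\frac12+\rho_j)$. Then $\E u_j^2=s_j^2$ and $\E(X_j-\frac12)u_j=\rho_js_j$. By \eqref{eq:JJ},
\[
\E\log P_{W,b}(X_j|Z)=\E\Big[(X_j-\tfrac12)u_j-\log\big(2\cosh\tfrac{u_j}2\big)\Big]
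\ge\rho_js_j-\log\big(2\cosh\tfrac{s_j}2\big)=-h(\tfrac12+\rho_j).
\]
Summing over $j$ proves $\Lp\le\EL^*$.

For the comparison with $\hEL^*$, consider
\[
\nu(t):=-h(\tfrac12+\sqrt t)=-\log2+\sum_{n\ge1}\frac{(4t)^n}{2n(2n-1)},\qquad0\le t\le\tfrac14 .
\]
This function is increasing, and $\nu''\ge\frac83$. At $t_j=(p_j-\frac12)^2$ we have $\nu(t_j)=-h_j$ and $\nu'(t_j)=1/(2\omega_j)$. Hence
\[
\nu(\rho_j^2)\ge-h_j+\frac{\|a_j\|^2}{2\omega_j}+\frac43\|a_j\|^4 .
\]
Since $\sum_j\|a_j\|^2/\omega_j=\tr(D-I)$, it follows that
\[
\Lp\ge-H+\sum_{k\le\kappa}\gamma(\lambda_k)+\frac43\sum_j\|a_j\|^4 .
\]
The series also gives $-h_j\ge-\log2+2t_j+\frac43t_j^2$. The matrix $M$ has the same eigenvalues as $K^{1/2}\Omega^{-1}K^{1/2}\succeq4K$, so $\lambda_k\ge\lambda_k(4K)$. Comparing with \eqref{eq:old},
\[
\Lp-\hEL^*\ge\frac43\sum_j\big(t_j^2+\|a_j\|^4\big)\ge\frac23\sum_j\rho_j^4 .
\]
This completes part (i). \qed

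\subsection{Shrinking the latent codes}\label{app:shrink}

The next lemma is the existence of a scatter M-estimator \cite{Mar,KT}. We include a proof.

\begin{lemma}\label{lem:iso}
Let $\zeta$ be a bounded random vector in $\R^r$ with $P(e^T\zeta=0)=0$ for all $e\ne0$, and let $0<\delta<1$. There is an invertible matrix $A$ such that $f=A\zeta/\sqrt{1+\|A\zeta\|^2}$ satisfies $\E ff^T=(\delta/r)I$.
\end{lemma}

\begin{proof}
Fix $\delta'\in(\delta,1)$. There is $c>0$ with $P(|e^T\zeta|\ge c)\ge\delta'$ for all unit vectors $e$. Otherwise some convergent sequence of unit vectors $e_n$ would satisfy $P(|e_n^T\zeta|<1/n)>1-\delta'$, contradicting dominated convergence.

For $B\succ0$ with largest and smallest eigenvalues $b_1$ and $b_r$,
\[
\E\log(1+\zeta^TB\zeta)-\frac\delta r\log|B|\ \ge\ \delta'\log(1+c^2b_1)-\delta\log b_1+\frac\delta r\log\frac{b_1}{b_r}.
\]
The sum of the first two terms on the right tends to infinity as $b_1\to0$ or $b_1\to\infty$. The left side therefore has compact sublevel sets in the positive definite cone, and attains its minimum. At a minimizer,
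\[
\E\frac{\zeta\zeta^T}{1+\zeta^TB\zeta}=\frac\delta rB^{-1}.
\]
Take $A=B^{1/2}$.
\end{proof}

Fix arbitrary $W,b,z_1,\dots,z_N$. Let $Z$ be $z_\iota$ plus independent noise, uniform on a small ball around the origin. Put
\[
G_j=\E\log P_{W,b}(X_j|Z)+h_j,\qquad T(s)=\sum_{j:\,G_j>sh_j}h_j .
\]
Since $G_j\le h_j$,
\begin{equation}\label{eq:layer}
\sum_jG_j\le\int_0^1T(s)\,ds,\qquad T(s)\le H .
\end{equation}
As the radius of the ball tends to zero, $\sum_jG_j-H$ tends to the logistic PCA objective at $W,b,z_1,\dots,z_N$. Any bound on $\sum_jG_j$ that depends only on the data and $\kappa$ therefore also bounds $\ell^*+H$.

Let $r=\kappa+1$ and $0<\delta<1$. Lemma \ref{lem:iso} applies to $\zeta=(1,Z)$. Write $t=(1+\|A\zeta\|^2)^{-1/2}$, $f=tA\zeta$ and $g=1-t$. Then
\begin{equation}\label{eq:fg}
0\le g\le1-t^2=\|f\|^2\le1,\qquad\E ff^T=\frac\delta rI,\qquad\E g^2\le\E g\le\delta .
\end{equation}
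Define the sets
\[
J_1=\{j:\|\E Y_jf\|>v_j\delta/r\},\qquad J_2=\{j:|\E Y_jg|>v_j\delta\}.
\]

\begin{lemma}\label{lem:key}
If $j\notin J_1\cup J_2$, then $G_j\le3\delta h_j$. Hence $T(s)\le\sum_{j\in J_1\cup J_2}h_j$ for all $s\ge3\delta$.
\end{lemma}

\begin{proof}
Write the $j$-th logit as $\xi_j+u$. Then $u=w^TA\zeta$ for some fixed $w\in\R^r$, and $G_j=\E F_j(X_j,u)$.

The function $F_j(x,\cdot)$ is concave and vanishes at $0$, so $tF_j(x,u)\le F_j(x,tu)$. Since probabilities are at most one,
\[
F_j(x,u)\le-\log\big(p_j^x(1-p_j)^{1-x}\big)=h_j-\xi_j(x-p_j).
\]
Splitting $F_j=tF_j+gF_j$ and using $tu=w^Tf$ gives
\[
G_j\le\E F_j(X_j,w^Tf)+\E\big[g\,(h_j-\xi_jY_j)\big].
\]
As $j\notin J_2$, the last term is at most $\delta h_j+\delta v_j|\xi_j|\le2\delta h_j$ by lemma \ref{lem:el}.

For the first term, let $c=\E Y_jf$ and $\tau=(r/\delta)c^Tf$. By \eqref{eq:fg}, $\E\tau f=c$. As $j\notin J_1$, we have $|\tau|\le v_j$, so $p_j+\tau\in[0,1]$. The convex conjugate of $\psi_j$ at $\tau$ is $\kl(p_j+\tau\|p_j)$, which is at most the chi-square divergence $\tau^2/v_j$. Consequently
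\[
\E F_j(X_j,w^Tf)=\E\big[\tau\,w^Tf-\psi_j(w^Tf)\big]\le\frac{\E\tau^2}{v_j}=\frac{r\|c\|^2}{\delta v_j}\le\frac{\delta v_j}r\le\delta h_j .\qedhere
\]
\end{proof}

\subsection{Proof of proposition \ref{prop:main}(ii)}

The operator $e\mapsto\E[e\,\Omega^{-1/2}Y]$ from $L^2$ to $\R^d$ has squared singular values $\lambda_k$. The components of $\sqrt{r/\delta}\,f$ are orthonormal, and $\E g^2\le\delta$. By Ky Fan's maximum principle,
\[
\frac r\delta\sum_j\frac{\|\E Y_jf\|^2}{\omega_j}\le\lambda_1+\dots+\lambda_r\le\frac r\kappa\Lambda,
\qquad\sum_j\frac{(\E Y_jg)^2}{\omega_j}\le\delta\lambda_1\le\delta\Lambda .
\]
The definitions of $J_1$ and $J_2$ now give
\[
\sum_{j\in J_1\cup J_2}\frac{v_j^2}{\omega_j}\le\Big(\frac{r^2}\kappa+1\Big)\frac\Lambda\delta\le\frac{(\kappa+4)\Lambda}\delta .
\]
By lemma \ref{lem:el}, $h_j\le v_j^2/(v\omega_j)$. Lemma \ref{lem:key} with $\delta=s/3$ therefore yields $T(s)\le3(\kappa+4)\Lambda/(vs)$. Inserting this in \eqref{eq:layer} proves the first inequality.

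For the second, $2\log\lambda\le\lambda$ implies $\lambda\le4\gamma(\lambda)+2$. So $\Lambda\le4(\Lp+H+\kappa)$ by part (i). It remains to use $\kappa+4\le5\kappa$, the monotonicity of $\Phi$, and $\Phi(a)\le a\log(ed)$ for $a\ge1$, which holds because $H\le d$. \qed

\subsection{Proof of proposition \ref{prop:main}(iii)}\label{app:round}

\paragraph{The lower bound.}
Take feasible vectors for \eqref{eq:sdp}. Let $\bar\alpha_i,\bar\beta_j$ be their normalizations, choosing an arbitrary unit vector in place of a zero vector. Following \cite{AN}, form the $(N+d)\times(N+d)$ matrix with entries $\sinh(\frac\pi4\langle\cdot,\cdot\rangle)$ within each of the two groups of unit vectors and $\sin(\frac\pi4\langle\cdot,\cdot\rangle)$ between the groups.

This matrix is positive semidefinite. Indeed, it is a positive combination of the odd entrywise powers of the Gram matrix, every second one conjugated by $\diag(I_N,-I_d)$. Raise its diagonal from $\sinh\frac\pi4<1$ to $1$. The signs $(s_i,t_j)$ of a centred Gaussian vector with this covariance satisfy
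\[
\E s_it_j=\tfrac2\pi\arcsin\sin\big(\tfrac\pi4\langle\bar\alpha_i,\bar\beta_j\rangle\big)=\tfrac12\langle\bar\alpha_i,\bar\beta_j\rangle .
\]
Draw $\kappa$ independent copies $(s_{ik},t_{jk})$ and set
\[
\mu_{ik}=\frac{\|\alpha_i\|s_{ik}}{\sqrt\delta},\qquad\Sigma=I,\qquad W_{jk}=\frac{\sqrt\delta\,\|\beta_j\|t_{jk}}\kappa,\qquad b_j=\xi_j .
\]
The average KL term is $\frac1{2N}\sum_i\|\mu_i\|^2\le\kappa/2$. Under the $i$-th Gaussian, $W_{j\cdot}Z$ has mean $m_{ij}=W_{j\cdot}\mu_i\in[-1,1]$ and variance $\delta\|\beta_j\|^2/\kappa\le1$. By \eqref{eq:F} and lemma \ref{lem:psi},
\[
\EL+H+\frac\kappa2\ge\frac1N\sum_{i,j}\Big((\ix_j-p_j)m_{ij}-2v_jm_{ij}^2\Big)-\frac\delta\kappa\sum_jv_j\|\beta_j\|^2 .
\]
Averaging over the random signs,
\[
\E m_{ij}=\tfrac12\langle\alpha_i,\beta_j\rangle,\qquad\E m_{ij}^2\le\tfrac14\langle\alpha_i,\beta_j\rangle^2+\|\alpha_i\|^2\|\beta_j\|^2/\kappa .
\]
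So the expectation of $\EL+H+\kappa/2$ is at least \eqref{eq:sdp}. This proves $\Ls\le\EL^*$.

\paragraph{The converse.}
We return to the setting of section \ref{app:shrink} and exhibit two feasible points of \eqref{eq:sdp}. Their feasibility follows from \eqref{eq:fg} and Jensen's inequality. Only their Gram matrices matter, so the ambient dimension is irrelevant.

First take $\alpha_i=\E[f\mid\iota=i]$. For $j\in J_1$, let $\beta_j$ have length $c=\frac1{26}$ and the direction of $\E Y_jf$. Set the other $\beta_j$ to zero. Jensen's inequality gives $\frac1N\sum_i\langle\alpha_i,\beta_j\rangle^2\le c^2\delta/r$. Since $1/\kappa\le2/r$,
\[
\Gamma_\delta\ge\frac{c-13c^2}2\cdot\frac\delta r\sum_{j\in J_1}v_j=\frac\delta{104\,r}\sum_{j\in J_1}v_j .
\]
Next take the scalars $\alpha_i=\E[g\mid\iota=i]$. With $c=\frac1{14}$, let $\beta_j=c\operatorname{sign}(\E Y_jg)$ on $J_2$ and $\beta_j=0$ elsewhere. Then
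\[
\Gamma_\delta\ge\frac{c-7c^2}2\,\delta\sum_{j\in J_2}v_j=\frac\delta{56}\sum_{j\in J_2}v_j .
\]
We have $104r+56\le264\kappa$, and lemma \ref{lem:el} gives $h_j\le\frac52v_j\log(1/v)$. Thus
\[
\sum_{j\in J_1\cup J_2}h_j\le660\,\kappa\log(1/v)\,\Gamma_\delta/\delta .
\]
Put $\Gamma=\Ls+H+\kappa/2\ge0$. For every $s\in[1/d,1]$, the grid in the definition of $\Ls$ contains some $\delta\in(s/6,s/3]$. Lemma \ref{lem:key} then gives $T(s)\le3960\,\kappa\log(1/v)\Gamma/s$. By \eqref{eq:layer},
\[
\ell^*+H\le\frac Hd+3960\,\kappa\log(1/v)\log(d)\,\Gamma\le4000\,\kappa\log(1/v)\log(ed)\Big(\Gamma+\frac\kappa2\Big).
\]
This completes the proof of proposition \ref{prop:main}. \qed

\subsection{Proof of proposition \ref{prop:noise}}

Here $X$ denotes the $N\times d$ data matrix and $Y$ its column-centred version. We compare both $\Lp$ and $\ell^*$ with $-H_0$, where $H_0=\sum_jh(\hat\eta_j)$. We use two published results.
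\begin{itemize}
\item An $N\times d$ matrix with independent centred entries in $[-1,1]$ has operator norm at most $c_0(\sqrt N+\sqrt d+s)$ with probability at least $1-2e^{-s^2}$, where $c_0$ is absolute \cite[Theorem 4.4.5]{Ver}.
\item If $m\ge n$, then $m$ real polynomials of degree at most two in $n$ variables realize at most $(8em/n)^n$ sign patterns in $\{\pm1\}^m$ \cite{War}.
\end{itemize}

\paragraph{Lower bound for $\Lp$.}
Let $\Pi$ be the orthogonal projection of $\R^N$ onto the span of $\one$ and the columns of $X^0$. Its rank is at most $\kappa+1$. Put
\[
R=\tfrac1NY^T(I-\Pi)Y,\qquad R'=\Omega^{-1/2}R\,\Omega^{-1/2}.
\]
The columns of $Y$ are orthogonal to $\one$, so $M-R'$ has rank at most $\kappa$. The columns of $\E X$ lie in the range of $\Pi$, so $(I-\Pi)Y=(I-\Pi)(X-\E X)$. By the norm bound and lemma \ref{lem:el}, with probability at least $1-2e^{-N}$,
\[
\|R'\|\le\tau:=c_1(1+d/N)\log(1/v)
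\]
whenever no coordinate is constant. Here $c_1\ge1$ is absolute.

Let $M'=U(D-I)U^T$. The eigenvalues of $M-M'$ are $\min(\lambda_k,1)$ for $k\le\kappa$ and $\lambda_k$ for $k>\kappa$. Weyl's inequality gives $\lambda_{\kappa+1}\le\tau$, so $0\preceq M-M'\preceq\tau I$. The matrix
\[
E=M'-(M-R')=R'-(M-M')
\]
therefore has rank at most $2\kappa$ and norm at most $\tau$. Hence $\sum_j|E_{jj}|\le2\kappa\tau$. Moreover,
\[
\rho_j^2=\tfrac14-v_j+\omega_jM'_{jj}=\tfrac14-R_{jj}+\omega_jE_{jj}.
\]
Let $t_j=(\frac12-\hat\eta_j)^2$. Projecting $X_{\cdot j}-\frac12\one$ onto the single vector $X^0_{\cdot j}-\frac12\one$ shows that $\frac14-R_{jj}\ge t_j$. So the numbers $\Delta_j=\max(t_j-\rho_j^2,0)$ satisfy $\sum_j\Delta_j\le\kappa\tau/2$.

Since $\nu$ is increasing and convex,
\[
\nu(t_j)-\nu(\rho_j^2)\le\nu(\tfrac14)-\nu(\tfrac14-\Delta_j)\le\Delta_j\big(2+\log(1/\Delta_j)\big)\le\Delta_j(2+\log d)+1/d .
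\]
The middle step is the last bound of lemma \ref{lem:el}, applied to a Bernoulli law with variance $\Delta_j$. Also $\lambda_1\le\tr M\le d$, so $\log|D|\le\kappa\log d$. Together,
\begin{equation}\label{eq:low}
\Lp\ge-H_0-\frac{\kappa\tau}2(2+\log d)-1-\frac\kappa2\log d .
\end{equation}
Furthermore $\rho_j^4\ge t_j^2-\Delta_j/2$. With proposition \ref{prop:main}(i), this gives the claimed bound on $\Lp-\hEL^*$.

\paragraph{Upper bound for $\ell^*$.}
We bound the sum of maximized likelihoods, known as the Shtarkov sum. For logistic regression with a fixed design, this route is taken in \cite{CPZ}.

Let $\Theta$ range over the matrices with entries $W_{j\cdot}z_i+b_j$, and let $P_\Theta$ be the law on $\{0,1\}^{N\times d}$ with these logits. If $V$ has independent standard logistic entries, then $P_\Theta(x)$ is the probability that $\Theta-V$ has sign pattern $2x-1$. Hence $\sum_x\sup_\Theta P_\Theta(x)$ is at most the expected number of sign patterns of $\Theta-V$ as $\Theta$ varies.

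The entries of $\Theta-V$ are quadratic in $n=N\kappa+d(\kappa+1)\le2\kappa(N+d)$ variables. The number of patterns is thus at most $(8eNd)^n$, by Warren's bound if $n\le Nd$ and trivially otherwise.

Let $P_0$ be the true law of $X$. The expectation of $\sup_\Theta P_\Theta(X)/P_0(X)$ is at most $(8eNd)^n$. By Markov's inequality, with probability at least $1-e^{-N}$,
\[
N\ell^*\le\log P_0(X)+n\log(8eNd)+N .
\]
Finally, $\log P_0(X)\le-NH_0$, because the likelihood of the flips is largest at the rates $\hat\eta_j$. Combining this with \eqref{eq:low} gives $\ell^*\le\Lp+\varepsilon$. \qed

\subsection{Proof of proposition \ref{prop:sharp}}

We describe data sets by finite distributions with rational probabilities, listing every outcome in proportion to its probability. By the convention at the start of this appendix, the encoder may use the hidden variables.

\paragraph{Part (i).}
We need a Hadamard matrix whose sign-rank is of the order of the square root of its size. According to \cite{IP}, this bound for Sylvester matrices is due to Amano (2026). We verify what we need and claim no novelty for it.

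Let $q$ be the largest power of two with $2q-1\le\kappa$, so that $\kappa/4\le q\le\kappa$. Let $Q$ be a $q\times q$ Hadamard matrix, extended by zero outside its index range. The $q^2\times q^2$ sign matrix $S_{(a,b),(c,e)}=Q_{bc}Q_{ae}$ has orthogonal columns. For $k=2,\dots,2q$, put
\[
y_{(a,b)}(k)=Q_{b,k-a}\,2^{-(k-2a)^2},\qquad w_{(c,e)}(k)=Q_{k-c,e}\,2^{-(k-2c)^2},
\]
and pad these vectors with zeros to length $\kappa$. Substituting $k=a+c+n$ gives
\[
\Big|4^{(a-c)^2}\langle y_{(a,b)},w_{(c,e)}\rangle-Q_{bc}Q_{ae}\Big|\le\sum_{n\ne0}4^{-n^2}<1 .
\]
Thus $\operatorname{sign}\langle y_i,w_j\rangle=S_{ij}$ for all rows $i$ and columns $j$ of $S$.

Draw independently a uniform row $i$, a uniform sign $\epsilon$, and a depth $t\in\{0,\dots,L\}$ with $P(t\ge l)=2^{-l}$ for $l=1,\dots,L$. For each column $j$ of $S$ and each level $l=1,\dots,L$, create $2^lm$ coordinates. In $\pm1$ coding they equal $\epsilon S_{ij}$ if $l\le t$, and are independent fair signs otherwise. Then $p=\frac12\one$ and $H\le d\le\kappa^22^{L+1}m$.

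Here $M=4K$ is block diagonal in $j$. Within a block, distinct coordinates at levels $l$ and $l'$ have entry $2^{-\max(l,l')}$. A block is therefore the sum of a diagonal matrix of norm at most one and a matrix with the same nonzero eigenvalues as $(m2^{-|l-l'|/2})_{l,l'\le L}$. The latter has row sums below $6m$, so $\lambda_1\le7m$. It follows that
\[
\Phi\big(3(\kappa+4)\Lambda/v\big)\le\Phi(420\kappa^2m)\le420\kappa^2Lm .
\]

By convexity, $\nu(s)+\log2\le4s\log2$, which gives $\Lp+H\le\Lambda\le7\kappa m$. For $\Ls$, drop the terms $-v_j\langle\alpha_i,\beta_j\rangle^2$ in \eqref{eq:sdp} and maximize over unconstrained $\beta_j$. This bounds \eqref{eq:sdp} by
\[
\frac\kappa{12\delta}\sum_j\|\E Y_j\alpha_\iota\|^2\le\frac{\kappa\lambda_1}{48}.
\]
Hence $\tEL+H\le7\kappa m$.

Now use the encoder $\Nor(\epsilon B^{2t+1}y_i,\sigma^2I)$, the decoder rows $B^{-2l}w_j^T$ and zero bias. Let $\sigma\to0$ and then $B\to\infty$. The logit tends to infinity with the correct sign if $l\le t$, and to zero otherwise. So the reconstruction term plus $H$, divided by $m$, tends to $q^2L\log2$. Neither this ratio nor the KL term depends on $m$. Fixing $B$ and $\sigma$, and then taking $m$ large, gives
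\[
\EL^*+H\ge q^2Lm/2\ge\kappa^2Lm/32 .
\]

\paragraph{Part (ii).}
In the first data set, a fair coin decides whether all coordinates are zero or independent Bernoulli$(2t)$. In the second, all coordinates equal one with probability $s=t^2/(t^2+(1-t)^2)\le2t^2$. Otherwise they are independent Bernoulli$(t')$ with $t'=(t-s)/(1-s)$. In both cases the means are $t$ and the covariances of distinct coordinates are $t^2$. Replicating observations makes the sizes equal.

For the first data set, encode the coin by two narrow Gaussians, and let the decoder probabilities at their centres approach $0$ and $2t$. The reconstruction gain per coordinate approaches
\[
h(t)-\tfrac12h(2t)=\tfrac12\kl(2t\|t)+\tfrac12\kl(0\|t)>t/2 .
\]
The KL term does not depend on $d$, so $\EL^*+H\ge dt/2$ for large $d$.

For the second, the average log-likelihood of any model is at most minus the entropy of the data distribution. That entropy is at least the conditional entropy $d(1-s)h(t')$. Using $(1-s)(t-t')^2=st^2$,
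\[
\frac{\EL^*+H}d\le s\log\frac1t+(1-s)\kl(t'\|t)\le s\log\frac1t+\frac{st}{1-t}\le4t^2\log\frac1t .
\]
This completes the proof. \qed

\end{document}
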